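# Level-Preserving Redesign of Survival Trials with an Estimated Reference Curve: No Power Gain without Concurrent Controls, and an Asymptotically Optimal Test with Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-arm survival trials compare a new treatment with a reference curve. If this curve is known, the trial can be enlarged in mid-course, by a rule that need not be prespecified, with a gain in power and no change in type I error. We show that this fails when the curve is estimated from historic data on which the rule may depend.

At every sample size, if no rule may raise the type I error above that of the planned test for any survival distribution, then no single-arm redesign raises the power. This holds for every alternative with a positive hazard ratio function. We also determine the largest gain that a given inflation permits; this bound is sharp when the censoring distributions are known and recruitment and follow-up are unrestricted.

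Power can be gained without inflation by adding concurrent controls. For planned log-rank tests, finitely many candidate designs and local alternatives, we derive an upper bound on the conditional power. Under regularity conditions an explicit test attains it. The gain in noncentrality is at most one half of that available with a known reference curve, and one half can be reached. If the redesign only adds patients with the planned censoring distribution, a permutation version preserves the type I error exactly.

## 1 Introduction

Phase II trials with a time-to-event endpoint often have a single arm and are analysed with the one-sample log-rank test [2]. Two lines of research have extended this test.

The first concerns flexibility. By the conditional error principle [13, 15], the remainder of a trial may be replaced by any design whose conditional probability of false rejection is no larger than planned. The rule behind the change need not be prespecified, and nothing is lost if the design is left alone. Adaptive one-sample log-rank tests were developed in [17, 6]. They take the reference curve as known.

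The second concerns the reference curve itself, which usually comes from a historic cohort. Danzer, Feld, Faldum and Schmidt [4] showed that neglecting its sampling variability inflates the type I error, and they corrected the test. Parametric curves are treated in [5], and prespecified sequential monitoring against historic controls in [20]. In [4] the correction is also put forward as a way to lift single-arm methods to two-sample problems. The aim is adaptive tests that neither discard data nor need a conservative worst-case adjustment. For randomized trials, that dilemma arises from surrogate endpoints [1, 12], and it has been removed in Markov models [3].

Here we determine how far the two lines can be combined when the comparator is historic. The dilemma then arises even without surrogate endpoints, and no single-arm design escapes it: every gain in power is matched by an increase in type I error under a simple modification of the same rule. With concurrent controls an escape exists. For log-rank tests under local alternatives, we find the asymptotically best one.

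Nuisance parameters are a known obstacle to the conditional error principle. The unknown variance of the $t$-test is treated in [14, 18], and a numerical approach is given in [8]. The inflation caused by adapting an allocation ratio is computed in [7]. The idea of reweighting observations to reproduce the conditional null distribution of a planned statistic, which we use in Section 4, appears for normal responses in [16]. The impossibility result of [10] is of a different kind. It concerns borrowing when the level must hold whatever the external data are, whereas our historic controls are unbiased and the type I error is averaged over them.

The paper proceeds as follows. Section 2 fixes notation and the testing problem. Section 3 treats redesign within a single arm. Section 4 introduces the new test, and Section 5 gives its optimality and the consequences for sample size recalculation. A case study and a discussion follow. Theorems and proofs are collected in Appendix A.

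## 2 General Aspects

### 2.1 Notation

Survival is observed on an interval $[0,\tau]$ of study time, over which all integrals without limits extend. The historic controls $A$ and any concurrent controls $C$ have cumulative hazard $\Lambda_A$. The experimental group $B$ has cumulative hazard $\Lambda_B$. Both functions are continuous and finite. Patients are independent. Entry and censoring times are independent of the survival times, and their distributions do not involve the hazards.

At an interim date the investigators know $G=(H,G_1)$. Here $H$ is the censored survival data of group $A$, and $G_1$ is the data of group $B$ so far. The date may precede recruitment, in which case $G_1$ is empty.

A *design* $d$ prescribes the remainder of the trial and yields second-stage data $O_d$. It is *single-arm* if the conditional distribution of $O_d$ given $G$ does not depend on $\Lambda_A$. The planned design $d=0$ is single-arm.

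Numbers of events and numbers at risk are denoted by

- $N_A,Y_A$ for the historic cohort,
- $N_1,Y_1$ for group $B$ before the interim date,
- $N_x^d,Y_x^d$ for group $x=B,C$ after that date under design $d$, with sums $N^d,Y^d$.

A patient still under observation at the interim date enters the second-stage risk set at the study time reached by then. The reference curve is the Nelson–Aalen estimator $\widehat\Lambda_A(s)=\int_0^s dN_A/Y_A$. We set $0/0:=0$.

### 2.2 The Testing Problem

We test $H_0:\Lambda_A=\Lambda_B$, the common function being unknown. Let $\varphi$ be the planned test. A *flexible test* is a countable family of designs $d$ with tests $\psi_d(G,O_d)\in[0,1]$, where $\psi_0=\varphi$. A *rule* is any measurable map $r$ from $G$ to these designs. We write

$$p_d=E_{\Lambda_A,\Lambda_B}[\psi_d\mid G],\qquad \Pi_r(\Lambda_A,\Lambda_B)=E_{\Lambda_A,\Lambda_B}[p_{r(G)}]$$

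for the conditional and overall rejection probabilities. The rule that never changes the design is $r=0$. The *inflation* at $\Lambda$ is

$$\varepsilon(\Lambda)=\sup_r\Pi_r(\Lambda,\Lambda)-\Pi_0(\Lambda,\Lambda).\tag{1}$$

If $\varphi$ has type I error exactly $\alpha$, keeping the level under all rules means $\varepsilon\equiv0$.

### 2.3 Large Sample Setting

For asymptotic statements, $n$ is a sample size index and the planned test is one-sided:

$$\varphi=I(U\ge z\widehat\sigma),\qquad U=n^{-1/2}\int\widehat\rho\,\big[(Y_1+Y^0)\,d\widehat\Lambda_A-d(N_1+N^0)\big],\qquad z=\Phi^{-1}(1-\alpha).\tag{2}$$

We allow two weights. The choice $\widehat\rho=1$ gives the test of [4] on $[0,\tau]$, with the sign reversed. The choice $\widehat\rho=Y_A/(Y_A+Y_1+Y^0)$ gives the two-sample log-rank test.

Fix $\Lambda$. We assume:

**(LS)** There are finitely many designs, each with $O(n)$ patients whose treatment groups are fixed by the design. Under $\Lambda_A=\Lambda_B=\Lambda$, the processes $Y_A/n$, $Y_1/n$ and $Y_x^d/n$ converge pointwise in probability to deterministic functions $y_A$, $y_1$ and $y_x^d$, with $y_A(\tau)>0$. Moreover $v_0>0$ and $\widehat\sigma\to\sigma$ in probability.

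Here $\rho$ is the limit of $\widehat\rho$, and

$$y^d=y^d_B+y^d_C,\qquad q=y_C^d/y^d,\qquad \bar y=y_1+y^0,\qquad k=\rho\,y^0,$$

$$\sigma^2=\int\rho^2\,\bar y\,(1+\bar y/y_A)\,d\Lambda,\qquad v_d=\int\frac{k^2}{y^d}\,d\Lambda\in(0,\infty].\tag{3}$$

Thus $q(s)$ is the share of controls in the second-stage risk set. The quantity $v_0$ is the part of $\sigma^2$ that is still to be observed at the interim date.

For bounded measurable $a,b$, let $P^n_{a,b}$ be the model

$$d\Lambda_A=e^{a/\sqrt n}d\Lambda,\qquad d\Lambda_B=e^{b/\sqrt n}d\Lambda.$$

A flexible test is *asymptotically valid* if $\limsup_n\sup_r\Pi_r\le\alpha$ under every null sequence $P^n_{h,h}$. Power is evaluated under $K_\theta=P^n_{0,-\theta}$. Constant $\theta>0$ corresponds to proportional hazards.

## 3 Redesign without Concurrent Controls

Let the planned test be arbitrary and all designs single-arm. They may add any number of patients, prolong follow-up, include further interim analyses and use a different statistic.

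Fix an alternative with $d\Lambda_A\ll d\Lambda_B$, as holds for any positive hazard ratio function. Group $B$ behaves in the same way under this alternative as under the null hypothesis with common curve $\Lambda_B$. Only the historic data distinguish the two, and these are already known when the design is chosen. Conditional power is therefore itself a conditional type I error.

Let $L(H)$ be the likelihood ratio of $\Lambda_A$ to $\Lambda_B$ in the historic cohort. For a rule $r$, let $r_c$ follow $r$ if $L>c$ and keep the planned design otherwise. By Theorem 1 (see Appendix A),

$$\Pi_r(\Lambda_A,\Lambda_B)-\Pi_0(\Lambda_A,\Lambda_B)=\int_0^\infty\big[\Pi_{r_c}(\Lambda_B,\Lambda_B)-\Pi_0(\Lambda_B,\Lambda_B)\big]\,dc.\tag{4}$$

Hence **without inflation, no single-arm redesign gains power**.

The rules $r_c$ describe ordinary behaviour. If $\Lambda_B=\omega\Lambda_A$ with $\omega<1$, then

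$$\log L=N_A(\tau)\log(1/\omega)-(1/\omega-1)\int Y_A\,d\Lambda_B .$$

So $r_c$ changes the design only if the historic cohort fared poorly against a fixed curve, which makes the reference look easy to beat.

Now suppose that an inflation $\varepsilon$ is tolerated, or that this much of the level was held in reserve. The gain in power is then at most

$$\Gamma(\varepsilon)=\sup\Big\{E_{\Lambda_A,\Lambda_B}[g(H)(1-\varphi)]:\ 0\le g\le1,\ E_{\Lambda_B,\Lambda_B}[g(H)(1-\varphi)]\le\varepsilon\Big\}.\tag{5}$$

This bound does not depend on the number of added patients. It is sharp if the entry and censoring distributions are known and any number of patients can be followed up to $\tau$.

For the test (2) under (LS) and $K_\theta$, put

$$\mathcal I_A=\int\theta^2y_A\,d\Lambda,\qquad \nu=\sigma^{-1}\int\theta\rho\,\bar y\,d\Lambda,$$

and suppose $\mathcal I_A>0$. Let $(Z_0,Z_A)$ be standard bivariate normal with correlation $\nu/\sqrt{\mathcal I_A}$. For $0<\varepsilon<1-\alpha$,

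$$\Gamma(\varepsilon)\to P\big(Z_0+\nu<z,\ Z_A+\sqrt{\mathcal I_A}>c\big),\quad\text{where } P(Z_0<z,\ Z_A>c)=\varepsilon.\tag{6}$$

## 4 The Testing Procedure

### 4.1 Motivation

The conditional error of (2) depends on the unknown common hazard. A modified second stage must respect this dependence. Under $H_0$ all second-stage patients have the same hazard, so they can be pooled to reproduce the planned comparison with the reference curve.

An enlarged second stage makes this comparison with variance $v_d<v_0$. In a single-arm trial the spare variance $v_0-v_d$ cannot be put to use. With concurrent controls it can be assigned to a randomized comparison, whose null distribution is asymptotically free of the unknown hazard.

### 4.2 Test Statistic and Significance Test

Put $\mathcal I_d=\int\theta^2q(1-q)\,y^d\,d\Lambda$. We consider designs satisfying:

**(D)** $v_d\le v_0$, $\mathcal I_d>0$, and $y^0\le c_0y^d$ for a known constant $c_0$. There is a uniformly bounded estimator $\widehat y^0\ge0$ of $y^0$ that is pointwise consistent and predictable in study time.

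The conditions on $v_d$ and $c_0$ hold for every enlargement $y^d\ge y^0$, with $c_0=1$. Without loss to follow-up, one may take $n\widehat y^0(s)$ to be $\exp(-\widehat\Lambda_A(s-))$ times the planned number of patients whose study time $s$ falls between the interim date and the planned end.

Let $\widetilde\rho$ be $\widehat\rho$ with $Y^0$ replaced by $n\widehat y^0$. Put

$$\widehat u=\widetilde\rho\,\min(c_0,\,n\widehat y^0/Y^d),\qquad \widehat q=Y_C^d/Y^d,\qquad \widetilde y=Y_1/n+\widehat y^0,$$

$$\widehat v_0=\int\widetilde\rho^{\,2}\widehat y^0\,d\widehat\Lambda_A,\qquad \widehat v_d=\frac1n\int\widehat u^2Y^d\,d\widehat\Lambda_A,\qquad \widetilde\sigma^2=\int\widetilde\rho^{\,2}\,\widetilde y\Big(1+\frac{n\widetilde y}{Y_A}\Big)d\widehat\Lambda_A .$$

The second-stage comparison of $C$ with $B$ is

$$Z_d=\frac{\int\theta\,[(1-\widehat q)\,dN_C^d-\widehat q\,dN_B^d]}{\big(\int\theta^2\,\widehat q(1-\widehat q)\,dN^d\big)^{1/2}}.$$

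Only the shape of $\theta$ enters. Under proportional hazards, $Z_d$ is the ordinary two-sample log-rank statistic. The new statistic is

$$T_d=n^{-1/2}\int\widetilde\rho\,[Y_1\,d\widehat\Lambda_A-dN_1]+n^{-1/2}\int\widehat u\,[Y^d\,d\widehat\Lambda_A-dN^d]+\sqrt{(\widehat v_0-\widehat v_d)_+}\;Z_d,\tag{7}$$

and $H_0$ is rejected if $T_d\ge z\widetilde\sigma$. If the design is unchanged, $\varphi$ is used. Under (LS) and (D), Theorem 3 shows that the type I error tends to $\alpha$ uniformly over all rules.

### 4.3 An Exact Version

Suppose the first-stage patients complete their planned follow-up, and count all their data as part of $G$. Let the planned second stage consist of $m$ new patients with a common censoring distribution. The redesign recruits $m'\ge m$ such patients and allocates $m_C$ of them to control, completely at random. With $o_1,\dots,o_{m'}$ their censored survival data, define

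$$\widehat p=\frac{(m'-m)!}{m'!}\sum_{j_1,\dots,j_m\text{ distinct}}\varphi(G,o_{j_1},\dots,o_{j_m}).\tag{8}$$

This is the proportion of subsamples of the planned size, drawn regardless of treatment, for which the planned test rejects.

We then perform the permutation test based on $Z_d$ at level $\widehat p$, randomized at the boundary. By Theorem 4, this preserves the type I error of any planned test exactly, even if the rule uses secondary endpoints of first-stage patients. For the planned test (2), it is asymptotically equivalent to (7) under the conditions given there.

## 5 Sample Size Recalculation

Let $dM=dN-Y\,d\Lambda$ for each counting process, and put

$$U_1=n^{-1/2}\int\rho\Big[\frac{\bar y}{y_A}\,dM_A-dM_1\Big],\qquad\kappa_n=\frac{U_1-z\sigma}{\sqrt{v_0}}.\tag{9}$$

For fixed $\Lambda$, these are functions of $G$. By Theorem 2, under (LS) and $K_\theta$ the conditional power of every asymptotically valid flexible test satisfies

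$$p_d\le\Phi\big(\kappa_n+\mu_d/\sqrt{v_0}\big)+o_P(1),\tag{10}$$

where

$$\mu_d=\begin{cases}\displaystyle\int\theta k(1-q)\,d\Lambda+\sqrt{(v_0-v_d)\,\mathcal I_d},&v_d\le v_0,\\[6pt] -\infty,&v_d>v_0.\end{cases}\tag{11}$$

The planned test attains (10) with $\mu_0=\int\theta k\,d\Lambda$. Under (D), so does the test (7), which is therefore asymptotically most powerful for all rules at once. There are three consequences.

**Reduction.** If $v_d>v_0$, the probability of rejection under design $d$ must tend to zero. This includes $y^d=Ry^0$ with $R<1$, and an unplanned stop for efficacy.

**Single-arm enlargement.** If $q=0$, then $\mu_d\le\mu_0$, in agreement with Section 3.

**Enlargement with controls.** As a benchmark, suppose that the true reference curve were revealed at the interim date and all second-stage patients received treatment $B$. The $\theta$-weighted classical one-sample log-rank test at level $\Phi(\kappa_n)$ would then have conditional power of the form (10), with $\bar\mu_d=(v_0\int\theta^2y^d\,d\Lambda)^{1/2}$ in place of $\mu_d$. For every design,

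$$\mu_d-\mu_0\le\tfrac12\,(\bar\mu_d-\mu_0).\tag{12}$$

So **at most half of the gain in noncentrality survives estimation of the reference curve**.

The factor is sharp. Take the test of [4], proportional hazards, $y^d=Ry^0$ with $R>1$, and constant $q$. This is the situation when no patient is under observation at the interim date and the second-stage sample size is multiplied by $R$. Then $v_d=v_0/R$ and $\bar\mu_d=\sqrt R\,\mu_0$, while

$$\mu_d/\mu_0=1-q+\sqrt{q(1-q)(R-1)}.$$

Equality holds in (12) for

$$q^*=\tfrac12\big(1-R^{-1/2}\big),\qquad\mu_d/\mu_0=\tfrac12\big(1+\sqrt R\big).\tag{13}$$

Multiplying the second-stage drift by $\lambda>1$ thus requires $R=(2\lambda-1)^2$, compared with $R=\lambda^2$ for a known reference curve. Neither this value nor $q^*$ depends on the relative size of the historic cohort.

## 6 Case Study

The following values come from the limit formulas. Consider the test of [4] at one-sided level $\alpha=0.025$, with historic and planned cohorts of equal size and censoring. Let hazards be proportional, with an effect that gives a power of only 50%. Suppose half of the planned patients have completed follow-up and the others have not yet entered.

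Table 1 shows the largest asymptotic power of a valid flexible test when the second stage is multiplied by $R$. It is $\Phi\big(\tfrac z2(\mu_d/\mu_0-1)\big)$.

**Table 1. Largest asymptotic power after enlarging the second stage**

| $R$ | Single arm | 1:1 allocation | $q^*$ | Allocation $q^*$ | Benchmark (curve revealed) |
|---|---|---|---|---|---|
| 2 | 0.50 | 0.50 | 0.15 | 0.58 | 0.66 |
| 4 | 0.50 | 0.64 | 0.25 | 0.69 | 0.84 |
| 9 | 0.50 | 0.81 | 0.33 | 0.84 | 0.975 |

A small inflation does not rescue the single-arm design here. In (6) we have $\nu=z$ and $\mathcal I_A=2z^2$. Take $c=\sqrt2z$, and write $\sqrt2Z_A=Z_0+Z'$ with $Z'$ standard normal and independent of $Z_0$. Symmetry in $Z_0$ and $Z'$ gives

$$\varepsilon=\tfrac12\big[\Phi(-\sqrt2z)-\alpha^2\big]\approx0.0011.$$

The corresponding gain is $P(Z_0<0,Z_A>0)=1/8$. If the type I error may reach 2.61%, unlimited single-arm recruitment therefore raises the power to no more than about 62.5%.

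## 7 Discussion

Accounting for the sampling variability of a reference curve removes the freedom on which adaptive single-arm designs rest. If the planned test exhausts its level and the redesign may depend on the historic data, further experimental patients cannot improve the power. A trial that may need enlarging should therefore reserve part of its level or be prepared to randomize. Equations (5) and (6) bound what the first option can achieve. Equations (7) and (11) give the asymptotically optimal form of the second.

The results concern rules that are not prespecified. They do not restrict designs with a binding rule, such as group sequential designs. The bound (12) assumes that there is asymptotically no inflation. By (6), the effect of a small fixed inflation grows with the historic information $\mathcal I_A$, so the restrictions matter most for historic cohorts of moderate size.

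The test (7) is justified for rules based on the survival data. Rules that use surrogate endpoints of patients still at risk are covered by Section 4.3, where the follow-up of those patients is left as planned. We have not solved the surrogate problem of [1] for randomized trials. Nor have we studied the small sample behaviour of (7), or found the best test when a reserve and concurrent controls are combined.

## Appendix A: Proof of the Power Bounds and Distributional Properties

We use the Neyman–Pearson lemma [11], Le Cam's first and third lemmas [19], and the Berry–Esseen theorem. By Lemma 1 below, all models $P^n_{a,b}$ are mutually contiguous for each design, so $o_P(1)$ has the same meaning under each.

**Theorem 1.** *Let all designs be single-arm, and let $d\Lambda_A\ll d\Lambda_B$.*

*(a) Identity (4) holds for every rule. In particular, no rule gains power if $\varepsilon(\Lambda_B)=0$.*

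*(b) The gain of every rule is at most $\Gamma(\varepsilon(\Lambda_B))$.*

*(c) Suppose the entry and censoring distributions are known and any number of patients can be followed up to $\tau$. For $\varepsilon>0$, the supremum of the gain over all rules and all flexible single-arm tests with $\sup_\Lambda\varepsilon(\Lambda)\le\varepsilon$ equals $\Gamma(\varepsilon)$.*

*(d) Let $\varphi$ be the test (2), let the planned design satisfy (LS), and let $\mathcal I_A>0$. Under $K_\theta$, (6) holds, and $\Gamma(\varepsilon_n)\to0$ whenever $\varepsilon_n\to0$.*

PROOF. Write $E_1$ for expectation under $(\Lambda_A,\Lambda_B)$ and $E_0$ for expectation under $(\Lambda_B,\Lambda_B)$. The functions $p_d$ are the same in both models, and so is the distribution of $G_1$, which is independent of $H$. The assumption on the hazards makes the first distribution of $H$ absolutely continuous with respect to the second. Hence $L(H)$ is the likelihood ratio of $G$.

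(a) Put $\Delta=p_{r(G)}-p_0$. Since $|\Delta|\le1$ and $E_0L=1$, Fubini's theorem gives

$$E_1\Delta=E_0[L\Delta]=\int_0^\infty E_0[\Delta\,I(L>c)]\,dc.$$

The integrand is $\Pi_{r_c}(\Lambda_B,\Lambda_B)-\Pi_0(\Lambda_B,\Lambda_B)$, which is at most $\varepsilon(\Lambda_B)$.

(b) The rule that follows $r$ on $\{\Delta>0\}$ and keeps the planned design elsewhere shows that $E_0\Delta_+\le\varepsilon(\Lambda_B)$. Define

$$g(H)=\frac{E_0[\Delta_+\mid H]}{E_0[1-p_0\mid H]}.$$

Then $0\le g\le1$, because $\Delta_+\le1-p_0$. Conditional expectations given $H$ agree in both models, so $E_j[g(H)(1-\varphi)]=E_j\Delta_+$ for $j=0,1$. Thus $g$ is admitted in (5), and $E_1\Delta\le E_1\Delta_+\le\Gamma(\varepsilon(\Lambda_B))$.

(c) By (b) it suffices to approach $\Gamma(\varepsilon)$. Take $g$ admitted in (5) and $\eta>0$. Put $t(\Lambda)=E_{\Lambda,\Lambda}[g(H)(1-\varphi)]$, so that $t(\Lambda_B)\le\varepsilon$.

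Design 1 completes the planned trial and recruits $j$ further batches of experimental patients. Each batch is given artificial entry and censoring times so that it imitates the historic cohort together with the planned trial. Let $\widehat t$ be the average of $g(H)(1-\varphi)$ over these imitations. It is independent of the planned data, and its mean is $t$ evaluated at the true hazard of group $B$. Set

$$\psi_1=\varphi+\frac{\varepsilon}{\varepsilon+2\eta}\,(1-\varphi)\,g(H)\,I(\widehat t\le\varepsilon+\eta).$$

As $\psi_1\ge\varphi$, the worst rule always chooses design 1. Therefore

$$\varepsilon(\Lambda)=\frac{\varepsilon}{\varepsilon+2\eta}\;t(\Lambda)\,P_{\Lambda,\Lambda}(\widehat t\le\varepsilon+\eta).$$

If $t(\Lambda)\le\varepsilon+2\eta$, this is at most $\varepsilon$. Otherwise Hoeffding's inequality bounds it by $e^{-2j\eta^2}$, which is at most $\varepsilon$ for large $j$. By the same inequality, always choosing design 1 gains at least

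$$\frac{\varepsilon}{\varepsilon+2\eta}\,\big(1-e^{-2j\eta^2}\big)\,E_1[g(H)(1-\varphi)].$$

Let $j\to\infty$, then $\eta\to0$, and take the supremum over $g$.

(d) Apply the Neyman–Pearson lemma to the finite measures $E_j[(1-\varphi)I(H\in\cdot)]$, $j=0,1$. Their density ratio is $L$, so (5) is attained by thresholding $L$.

By Lemma 1, the pair $\big(U/\widehat\sigma,\ (\log L+\mathcal I_A/2)/\sqrt{\mathcal I_A}\big)$ converges in distribution to $(Z_0,Z_A)$ under $P^n_{-\theta,-\theta}$. Under $K_\theta$ it converges to $(Z_0+\nu,Z_A+\sqrt{\mathcal I_A})$.

The correlation is not $\pm1$, since $v_0>0$. Hence $c\mapsto P(Z_0<z,Z_A>c)$ is continuous and strictly decreasing. The standardized thresholds therefore converge to the value $c$ in (6), which proves (6). This limit tends to zero as $\varepsilon\downarrow0$, and the last claim follows from the monotonicity of $\Gamma$. $\square$

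**Theorem 2.** *Assume (LS). Every asymptotically valid flexible test with planned test (2) satisfies (10) under $K_\theta$, for every design $d$ and every bounded $\theta$. Moreover, (12) holds.*

PROOF. Write $p_d(a,b)$ for $p_d$ under $P^n_{a,b}$. Fix a bounded function $h$ and put

$$x_n=\kappa_n-v_0^{-1/2}\int kh\,d\Lambda.$$

This is a tight sequence of functions of $G$.

*Step I: the conditional error.* By (A.3) and Lemma 2, $p_0(h,h)=\Phi(x_n)+o_P(1)$. By Lemma 1, $\Pi_0\to\alpha$ under $P^n_{h,h}$.

Consider the rule that chooses $d$ if $p_d(h,h)>p_0(h,h)$ and keeps the planned design otherwise. Its type I error exceeds $\Pi_0$ by the expectation of $(p_d(h,h)-p_0(h,h))_+$. Validity forces this to tend to zero, so

$$p_d(h,h)\le\Phi(x_n)+o_P(1).\tag{A.1}$$

*Step II: the conditional power.* Let $\ell$ be the log-likelihood ratio of $K_\theta$ to $P^n_{h,h}$ for $O_d$ given $G$. By Lemma 1,

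$$\ell=-n^{-1/2}\Big[\int(\theta+h)\,dM_B^d+\int h\,dM_C^d\Big]-\tfrac12\int\big[(\theta^2-h^2)\,y_B^d-h^2y_C^d\big]d\Lambda+o_P(1).$$

Put

$$\delta(h)^2=\int\big[(\theta+h)^2y_B^d+h^2y_C^d\big]\,d\Lambda,$$

and suppose first that $\delta=\delta(h)>0$. By Lemma 2, $\ell$ is conditionally asymptotically normal with variance $\delta^2$. Its mean is $-\delta^2/2$ under $P^n_{h,h}$ and $\delta^2/2$ under $K_\theta$.

Let $c_n=-\delta^2/2-\delta x_n$. Take conditional expectations under $P^n_{h,h}$ in the inequality $(\psi_d-I(\ell\ge c_n))(e^\ell-e^{c_n})\le0$. This gives

$$p_d(0,-\theta)\le P^n_{0,-\theta}(\ell\ge c_n\mid G)+e^{c_n}\big[p_d(h,h)-P^n_{h,h}(\ell\ge c_n\mid G)\big].$$

The two probabilities equal $\Phi(x_n+\delta)+o_P(1)$ and $\Phi(x_n)+o_P(1)$, respectively. Since $e^{c_n}$ is tight, (A.1) yields

$$p_d(0,-\theta)\le\Phi\big(\kappa_n+F(h)/\sqrt{v_0}\big)+o_P(1),\qquad F(h)=\sqrt{v_0}\,\delta(h)-\int kh\,d\Lambda.\tag{A.2}$$

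If $\delta=0$, then $\ell=o_P(1)$, and $E|e^\ell-1|=2E(1-e^\ell)_+\to0$ under $P^n_{h,h}$. In that case (A.2) follows directly from (A.1).

*Step III: the least favourable null hypothesis.* We show that $\inf_hF(h)=\mu_d$. Substitute $h=\eta-\theta(1-q)$ and write $\|\eta\|^2=\int\eta^2y^d\,d\Lambda$. Then $\delta(h)^2=\mathcal I_d+\|\eta\|^2$, and

$$F(h)=\int\theta k(1-q)\,d\Lambda+\sqrt{v_0(\mathcal I_d+\|\eta\|^2)}-\int k\eta\,d\Lambda.$$

If $v_d\le v_0$, two applications of the Cauchy–Schwarz inequality give

$$\int k\eta\,d\Lambda+\sqrt{(v_0-v_d)\mathcal I_d}\le\sqrt{v_d}\,\|\eta\|+\sqrt{(v_0-v_d)\mathcal I_d}\le\sqrt{v_0(\mathcal I_d+\|\eta\|^2)}.$$

Hence $F\ge\mu_d$. This also holds trivially if $v_d>v_0$.

Conversely, let $u_j=\min(j,k/y^d)$ and $w_j=\int ku_j\,d\Lambda$. Then $0<w_j\uparrow v_d$ and $\|u_j\|^2\le w_j$. With $\eta=tu_j$ and $t\ge0$, the last two terms of $F$ sum to at most

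$$\sqrt{v_0(\mathcal I_d+t^2w_j)}-tw_j.$$

The infimum over $t$ is $\sqrt{(v_0-w_j)\mathcal I_d}$ if $w_j\le v_0$, and $-\infty$ otherwise. Letting $j\to\infty$ proves the claim.

Since (A.2) holds for every fixed $h$ and $\kappa_n$ is tight, (10) follows. Finally, $\mu_d\le F(-\theta/2)=\tfrac12(\bar\mu_d+\mu_0)$, which is (12). $\square$

**Theorem 3.** *Assume (LS), and (D) for every design $d\ne0$. The flexible test given by (2) and (7) satisfies $\sup_r|\Pi_r-\alpha|\to0$ under every $P^n_{h,h}$. Under $K_\theta$ it attains equality in (10) for every design.*

PROOF. Let $d\ne0$. Put $u=k/y^d$, which is bounded by $c_0$, and $\lambda=\sqrt{(v_0-v_d)/\mathcal I_d}$.

Pointwise in probability, $\widetilde\rho\to\rho$ and $\widehat uY^d/n\to k$. Also $\widehat u\to u$ and $\widehat q\to q$ wherever $y^d>0$. By Lemma 1(a), the variance estimators in (7) and $\widetilde\sigma$ are consistent.

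On $\{Y_A(\tau)>0\}$, the compensators cancel in each of the three terms of (7). The limiting integrand of $M_A$ is $(\rho y_1+k)/y_A=\rho\bar y/y_A$, as in (9). Lemma 1(a) therefore gives

$$T_d=U_1+n^{-1/2}\Big[\int f_B\,dM_B^d+\int f_C\,dM_C^d\Big]+o_P(1),$$

where $f_B=-u-\lambda\theta q$ and $f_C=-u+\lambda\theta(1-q)$. These functions satisfy

$$(1-q)f_B+qf_C=-u,\qquad(1-q)f_B^2+qf_C^2=u^2+\lambda^2\theta^2q(1-q).$$

In Lemma 2 the variance is thus $v_d+\lambda^2\mathcal I_d=v_0$.

Under $P^n_{h,h}$ the mean is $-\int kh\,d\Lambda$, exactly as for the planned test. Hence $p_d-p_0=o_P(1)$, and by boundedness

$$\sup_r|\Pi_r-\Pi_0|\le\sum_dE|p_d-p_0|\to0.$$

Also $\Pi_0\to\alpha$ by Lemma 1(c).

Under $K_\theta$ the mean is

$$-\int\theta f_B\,y_B^d\,d\Lambda=\int\theta k(1-q)\,d\Lambda+\lambda\mathcal I_d=\mu_d.$$

This gives equality in (10). For $d=0$, apply Lemma 2 to (A.3). $\square$

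**Theorem 4.** *Consider the setting of Section 4.3.*

*(a) For every planned test, every $\Lambda$ and every rule, $\Pi_r(\Lambda,\Lambda)=\Pi_0(\Lambda,\Lambda)$. This remains true if $G$ is enlarged by further information, provided it stays independent of the new patients.*

*(b) Let $\varphi$ be the test (2). Assume (LS), $m'/m\to R>1$, $m_C/m'\to q\in(0,1)$ and $\mathcal I_d>0$. Then the permutation test attains equality in (10) under $K_\theta$, with $G$ as defined in Section 4.3.*

PROOF. (a) Under $H_0$, the $o_j$ are independent, identically distributed, and independent of $G$ and the allocation. Given $G$ and the $o_j$, the permutation test rejects with probability $\widehat p$. Every summand of (8) has conditional expectation $p_0$ given $G$. So $p_d=p_0$ for all designs.

(b) We work under $P^n_{0,0}$. Here $y^d=Ry^0$, $u=\rho/R$ and $v_d=v_0/R$.

We use the following case of Hájek's theorem [9]. The standardized sum of a simple random sample is asymptotically standard normal if the scores are uniformly bounded, their empirical variance is bounded away from zero, and the sampling fraction has a limit in $(0,1)$.

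Let $M_j$ be the martingale of new patient $j$, and put $\xi_j=\int\rho\,dM_j$. These scores are bounded, and $n^{-1}\sum_{j\le m'}(\xi_j-\bar\xi)^2\to Rv_0$ in probability.

A random subsample $S$ of size $m$ has, jointly with $G$, the distribution of the planned data. By (A.3), its statistic is $U_1-n^{-1/2}\sum_{j\in S}\xi_j+o_P(1)$, and its variance estimator is consistent. By Markov's inequality, the remainders are also negligible conditionally on the data. Hájek's theorem gives

$$\widehat p=\Phi(Q_n)+o_P(1),\qquad Q_n=\frac{U_1-z\sigma-n^{-1/2}\int u\,dM^d}{\sqrt{v_0-v_d}}.$$

A fresh random allocation also leaves the distribution of the data unchanged. If $e_j$ indicates allocation to control, the resulting statistic $Z_d$ is, by Lemma 1(a),

$$(n\mathcal I_d)^{-1/2}\sum_j(e_j-m_C/m')\int\theta\,dM_j+o_P(1).$$

By Hájek's theorem, its permutation distribution converges in probability to the standard normal distribution. As $Q_n$ is tight, the critical value at level $\widehat p$ is $-Q_n+o_P(1)$.

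By the proof of Theorem 3, $\sqrt{v_0-v_d}\,(Z_d+Q_n)$ has the same expansion as $T_d-z\sigma$, and its limit distribution is continuous. The permutation test therefore equals $I(Z_d+Q_n\ge0)$ with probability tending to one. By contiguity this also holds under $K_\theta$, and the calculation in Theorem 3 gives equality in (10). $\square$

**Lemma 1.** *Assume (LS). Let $(N,Y,M,y)$ refer to any of the counting processes above.*

*(a) Let $\widehat f$ be predictable and uniformly bounded, and let $f$ be bounded and deterministic. Suppose $\widehat f(s)\to f(s)$ in $P^n_{0,0}$-probability wherever $y(s)>0$. Then*

$$n^{-1/2}\int(\widehat f-f)\,dM=o_P(1),\qquad n^{-1}\int\widehat f\,dN=\int fy\,d\Lambda+o_P(1).$$

*(b) The contribution of this process to the log-likelihood ratio of $e^{b/\sqrt n}d\Lambda$ to $d\Lambda$ is*

$$n^{-1/2}\int b\,dM-\tfrac12\int b^2y\,d\Lambda+o_P(1).$$

*For each design, the models $P^n_{a,b}$ are mutually contiguous.*

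*(c) The planned statistic satisfies*

$$U=U_1-n^{-1/2}\int\rho\,dM^0+o_P(1).\tag{A.3}$$

*Under $P^n_{a,b}$ it is asymptotically normal, jointly with the log-likelihood ratios, with mean $\int(a-b)\rho\bar y\,d\Lambda$ and variance $\sigma^2$.*

PROOF. We work under $P^n_{0,0}$, in the study time filtration in which all entry and censoring times are known at time zero. The processes $M_A,M_1,M_B^d,M_C^d$ are orthogonal martingales.

(a) The first integral has second moment $\int E[(\widehat f-f)^2Y/n]\,d\Lambda$, which tends to zero by dominated convergence. For the second claim, split $dN=dM+Y\,d\Lambda$. The martingale part has variance $O(1/n)$, and the other part converges by dominated convergence.

Integrands containing $n/Y_A$ are covered as well. With probability tending to one, $Y_A\ge ny_A(\tau)/2$ throughout $[0,\tau]$, so such denominators may be truncated from below at that value.

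(b) The contribution is exactly

$$n^{-1/2}\int b\,dM-\int\big(e^{b/\sqrt n}-1-b/\sqrt n\big)Y\,d\Lambda,$$

and Taylor's formula gives the expansion. Normalized integrals of bounded deterministic functions against the martingales are sums of independent patient terms of size $O(n^{-1/2})$, with convergent covariances. They are therefore jointly asymptotically normal. The total log-likelihood ratio has a normal limit whose mean is minus half its variance. Le Cam's first lemma gives mutual contiguity.

(c) On $\{Y_A(\tau)>0\}$ the compensators in (2) cancel, and (a) gives (A.3). The limiting variance is $\int\rho^2(\bar y^2/y_A+y_1+y^0)\,d\Lambda=\sigma^2$. Le Cam's third lemma gives the mean. $\square$

**Lemma 2.** *Assume (LS). For bounded deterministic $f_B,f_C$, let*

$$V_n=n^{-1/2}\Big[\int f_B\,dM_B^d+\int f_C\,dM_C^d\Big]+o_P(1),$$

*and put*

$$\mu=\int(bf_By_B^d+af_Cy_C^d)\,d\Lambda,\qquad w^2=\int(f_B^2y_B^d+f_C^2y_C^d)\,d\Lambda.$$

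*If $w>0$, then*

$$\sup_x\Big|P^n_{a,b}(V_n\ge x\mid G)-\Phi\Big(\frac{\mu-x}{w}\Big)\Big|=o_P(1).$$

PROOF. Replace $M_B^d$ and $M_C^d$ by the martingales compensated under $P^n_{a,b}$, and call the resulting leading term $W_n$. Then $V_n=W_n+\mu+o_P(1)$.

The interim data consist of separate records of independent patients, so the patients remain independent given $G$. Each patient's contribution to $W_n$ is a martingale increment that starts at the study time reached at the interim date. It has conditional mean zero and is bounded by $O(n^{-1/2})$. The conditional variance of $W_n$ is

$$E\Big[\,n^{-1}\int\big(f_B^2Y_B^d\,e^{b/\sqrt n}+f_C^2Y_C^d\,e^{a/\sqrt n}\big)d\Lambda\ \Big|\ G\Big].$$

The variable inside is bounded and converges in probability to $w^2$. Hence the conditional variance converges to $w^2$ in mean. The Berry–Esseen theorem, applied conditionally, gives the uniform normal approximation for $W_n$.

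Finally, for every $\eta>0$, Markov's inequality gives $P^n_{a,b}(|V_n-W_n-\mu|>\eta\mid G)=o_P(1)$. The claim follows from the uniform continuity of $\Phi$. $\square$
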